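\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cen}{\mathsf{c}}
\newcommand{\rad}{\mathsf{r}}
\newcommand{\Lc}{\mathcal{L}_{\mathsf c}}
\newcommand{\LU}{\mathcal{L}_U}
\newcommand{\Esc}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Size Threshold for Temporal Reach-Avoid-Stay among Slow Unpredictable Obstacles via Circular Spatiotemporal Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

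\begin{abstract}
This paper determines how much unpredictable traffic a sufficiently fast planar robot can avoid without leaving a circular spatiotemporal tube (STT) of radius $R$. The obstacles are finitely many discs that start outside the tube. Their current positions are measured, but they may overlap and move adversarially. We prove that for every $\varepsilon\in(0,1)$ there is a constant $K(\varepsilon)$ with the following property: if the obstacle radii sum to at most $(1-\varepsilon)R$, a collision-free sub-tube can be generated online, for all time, at $K(\varepsilon)$ times the sum of the obstacle and tube speed bounds. The constant is very large, but it does not depend on the number of obstacles, their individual sizes or the horizon. The threshold is exact, since radii that sum to $R$ can block a tube even when the obstacles are static and known. In particular, a fixed speed ratio gives clearance $(1-\varepsilon)R/N$ from $N$ point pursuers for every $N$, and more than $R/N$ cannot be guaranteed. A closed-form law transfers the result to a disturbed differential-drive robot, with a turn rate inversely proportional to the smallest obstacle radius.
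\end{abstract}

\section{Introduction}

Mobile robots increasingly share their workspace with people and vehicles whose intentions they do not know. A Temporal Reach-Avoid-Stay (T-RAS) task asks such a robot to arrive at a target by a deadline without a collision. Das, Basu, Verginis and Jagtap \cite{source} treat this task for differential-drive robots by computing a circular spatiotemporal tube (STT), which is a moving disc that avoids the unsafe set, and confining the robot to it. Their synthesis needs the whole future of the unsafe set. They regard this assumption as unrestrictive, and they leave input constraints to future work. The two issues lead to one question: when can a robot of bounded speed still use a tube that is invaded by obstacles nobody predicted?

Existing online methods give sufficient conditions of a different kind. Real-time STTs \cite{realtime} deflect the tube centre with repulsive terms, without a prescribed bound on its speed. Reactive navigation with global guarantees \cite{matveev} respects a speed bound, but needs enough space between obstacles. Isoperimetric arguments allow arbitrary clustering \cite{brass,dumitrescu}, but they assume that all obstacle paths are known in advance.

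The closest results come from pursuit games. Chernous'ko \cite{chernousko} showed that a faster evader can avoid any finite number $N$ of point pursuers while staying near a line. Abrahamsen, Holm, Rotenberg and Wulff-Nilsen \cite{abrahamsen} obtained evasion from countably many pursuers, and \cite{ibragimov} is a recent result for linear dynamics. The constructions in \cite{chernousko,abrahamsen} need only a strict speed advantage. However, they treat successive pursuers on successively smaller scales, and the distance guaranteed in \cite{abrahamsen} decays at least exponentially in $N$. A static wall, by contrast, limits the clearance only to order $1/N$. The difficulty in closing this gap is that slow obstacles can bunch up in front of the robot by a fixed factor each time their distance to it is halved. These factors can compound over about $\log N$ scales.

In this work, we show that in the plane a large enough fixed speed ratio prevents the compounding, and that the static threshold is recovered with its exact constant. The contributions are the following.
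\begin{itemize}
\item If disc obstacles start outside a tube of radius $R$ and their radii sum to at most $(1-\varepsilon)R$, then a safe sub-tube can be generated from their measured positions. The required speed ratio depends only on $\varepsilon$ (Theorem~\ref{thm:main}).
\item A differential-drive robot with bounded disturbances can follow this sub-tube under explicit input bounds. Only the turn rate must grow as the obstacles get smaller (Theorem~\ref{thm:control}).
\item The statement fails for $\varepsilon=0$, even with known obstacles and unlimited speed, and the speed ratio must diverge as $\varepsilon\to0$ (Section~\ref{sec:cases}).
\end{itemize}
We know of no earlier planar guarantee of order $1/N$, with any constant, at a speed ratio independent of $N$.

The proof borrows three ideas. Accepting a detour only when the obstacles that it puts aside pay for it comes from Kloster's solution of the angel problem \cite{kloster}, where obstacles appear one at a time and never move. Moving between regions that overlap because each holds a majority is the haven argument of graph searching \cite{seymour}. Covering a set by discs through its perimeter and then merging the discs is classical \cite{gustin,sandier}. The main new step is Lemma~\ref{lem:passage}. It uses two very different prices for detours, so that every retreat takes place among far sparser obstacles and can be performed recursively without accumulating a loss.

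\section{Preliminaries and Problem Formulation}

\subsection{Notation}
The closed disc with centre $x\in\R^2$ and radius $\rho$ is $\B(x,\rho)$, the Euclidean norm is $\|\cdot\|$, and the area of a set $A$ is $|A|$. Inequalities between vectors are componentwise. The directions $(1,0)$ and $(0,1)$ are called east and north. A strategy is \emph{causal} if its output up to time $t$ depends only on the obstacle positions up to time $t$.

\subsection{System Definition}
As in \cite{source}, the robot has position $x\in\R^2$, heading $\theta$ and dynamics
\begin{equation}\label{eq:sys}
\dot x=v\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix}+d,\qquad \dot\theta=\omega+d_\theta .
\end{equation}
The inputs are $v,\omega\in\R$. The disturbances are unknown and measurable, with $\|d\|\le\delta$ and $|d_\theta|\le\delta_\theta$.

\subsection{System Specification}
Let $\X\subseteq\R^2$ be the workspace, $\So$ the initial set, $\T$ the target and $t_c$ the deadline. The unsafe set has a known part $\U_0(t)$ and an unpredictable part
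\[
\U_1(t)=\bigcup_{i=1}^N\B(y_i(t),r_i),\qquad r_{\min}:=\min_i r_i>0 .
\]
The radii are known, and $y_i(t)$ is measured at time $t$.

\begin{definition}[T-RAS task]\label{def:tras}
The task is satisfied if $x(0)\in\So$, $x(t_c)\in\T$, and $x(t)\in\X\setminus(\U_0(t)\cup\U_1(t))$ for all $t\in[0,t_c]$.
\end{definition}

We are given a \emph{nominal STT} $\Gamma_0(t)=\B(\cen_0(t),\rad_0(t))$ for the known part, for example one computed as in \cite{source}. Thus $\Gamma_0(0)\subseteq\So$, $\Gamma_0(t_c)\subseteq\T$, and $\Gamma_0(t)\subseteq\X\setminus\U_0(t)$ on $[0,t_c]$. After $t_c$ we keep it fixed.

\begin{assumption}\label{as:main}
For some $R>0$ and $\varepsilon\in(0,1)$:
\begin{enumerate}
\item[(i)] $\rad_0(t)\ge R$, the centre $\cen_0$ is $\Lc$-Lipschitz, and each $y_i$ is $\LU$-Lipschitz, where $\Lc+\LU>0$;
\item[(ii)] $\U_1(0)\cap\B(\cen_0(0),R)=\emptyset$ and $x(0)\in\B(\cen_0(0),(1-\varepsilon)R)$;
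\item[(iii)] $r_1+\dots+r_N\le(1-\varepsilon)R$.
\end{enumerate}
\end{assumption}

The obstacles need not be separated, and they may enter the target.

\begin{problem}
Under Assumption~\ref{as:main}, find a causal controller for \eqref{eq:sys} that satisfies the T-RAS task, with a bound on $|v|$ that is independent of $N$.
\end{problem}

\section{Online Spatiotemporal Tube (STT)}

\begin{definition}[Online STT]\label{def:online}
An online STT of radius $\varrho>0$ is a causal strategy that produces a Lipschitz centre $\cen(t)$ with $\cen(0)=x(0)$ and
\[
\B(\cen(t),\varrho)\subseteq\Gamma_0(t)\setminus\U_1(t)\qquad\text{for all }t\ge0,
\]
for all obstacle trajectories allowed by Assumption~\ref{as:main}.
\end{definition}

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are constants $K,\gamma>0$, depending only on $\varepsilon$, such that under Assumption~\ref{as:main} there is an online STT with
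\[
\varrho=\gamma\,r_{\min},\qquad \|\dot\cen\|\le K(\Lc+\LU).
\]
\end{theorem}

We first show that the centre can run along a strip whenever the obstacle diameters in it sum to slightly less than its width. We then show that such strips connect a large part of the nominal tube, and that the centre can remain in this part forever.

\subsection{A Sampled Game}
Fix $\eta\in(0,1/100]$, and set
\begin{equation}\label{eq:const}
H=400,\qquad \kappa=10^{-16}\eta^4,\qquad \sigma=\frac{2\kappa}{\eta},\qquad \tau=\frac{\eta\kappa}{1000},\qquad 0<\lambda\le\sigma\tau .
\end{equation}
Time is an integer. In each step, a controlled point $z$ moves by at most $1$, and each member of a finite family of obstacles moves by at most $\lambda$. Obstacle $i$ has a \emph{guard radius} $a_i\ge1/\tau$ and a \emph{weight}
\[
m_i=2(1+\eta)a_i .
\]
The point is \emph{safe} from $i$ at time $t$ if $\|z(t)-y_i(t)\|\ge(1-\eta)a_i$.

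Let $\mu_t(A)$ be the total weight of the obstacles with $y_i(t)\in A$. The family is \emph{$\tau$-sparse up to $\rho_0$} at time $t$ if
\[
\mu_t(\B(z(t),\rho))\le\tau\rho\qquad\text{for }0<\rho\le\rho_0 .
\]
It is \emph{$\sigma$-sparse} if $\mu_t(\B(z(t),\rho))\le\sigma\rho$ for all $\rho>0$. For an integer $T\ge0$, consider the following statement.

\begin{quote}
$\Esc(T)$: For every family that is $\sigma$-sparse at time $0$ and every unit vector $e$, some causal strategy keeps $z$ safe from the family and ensures $\|z(t)-z(0)-te\|\le t/10$, for $0\le t\le T$.
\end{quote}

We call such a strategy an \emph{escape}. The next lemma builds a long passage out of short escapes. The one after it builds a longer escape out of passages.

\begin{lemma}[Passage]\label{lem:passage}
Choose orthonormal coordinates with $z(0)=0$. Let $w\ge1/\tau$, $\ell\ge0$, $g=(\ell,0)$ and
\[
\Pi=[-w,\ \ell+Hw]\times[-(1+3\eta)w,\ 3\eta w].
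\]
Assume $\Esc(\lfloor w\rfloor)$ and the following:
\begin{enumerate}
\item[(P1)] $a_i\le\eta w$ for all $i$, and $\lambda(\ell+Hw)\le\tau w$;
\item[(P2)] the family is $\tau$-sparse up to $2w$ at time $0$;
\item[(P3)] $\mu_0(\Pi)\le w$;
\item[(P4)] $\mu_0(\B(g,2Hw))\le\tau w$.
\end{enumerate}
Then there is a causal strategy that stops at a time $t_f\in[\ell+10w,\ell+300w]$ at which the family is $\tau$-sparse up to $6w$. For $t\le t_f$, the point is safe from every obstacle, $z(t)\in\Pi$, and $\|z(t)-(t,0)\|\le4w$. In particular, $\|z(t_f)-g\|\le Hw$.
\end{lemma}

\begin{proof}
We define and analyse a run up to time $t_{\max}=\lfloor\ell+399w\rfloor$, and choose $t_f$ at the end. Throughout, $\lambda t\le\tau w$ and $1\le\tau w$.

\medskip\noindent\textbf{Step 1: The strategy.}
Let $J$ be the set of obstacles with $y_i(0)\in\Pi$, and put $\hat y_i=y_i-a_i(1,1)$. A point $p$ \emph{covers} $i\in J$ at time $t$ if $\hat y_i(t)\ge p$. The strategy maintains a \emph{corner} $p(t)$. An obstacle of $J$ is \emph{active} until the first time that the corner covers it, and inactive ever after.

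At time $t$ we have a provisional corner $q(t)$, with $q(0)=0$. Choose $(\alpha_t,\beta_t)\ge0$ to maximize
\begin{equation}\label{eq:obj}
\big(\text{weight of the active obstacles covered by }q(t)-(\alpha,\beta)\big)-\kappa\alpha-\beta,
\end{equation}
and set $p(t)=q(t)-(\alpha_t,\beta_t)$. A maximizer exists because \eqref{eq:obj} is upper semicontinuous and tends to $-\infty$ at infinity. Comparison with $(0,0)$ and with larger shifts gives two facts:
\begin{enumerate}
\item[(a)] The weight deactivated at time $t$ is at least $\kappa\alpha_t+\beta_t$.
\item[(b)] For all $(\alpha,\beta)\ge0$, the obstacles that remain active and are covered by $p(t)-(\alpha,\beta)$ at time $t$ have weight at most $\kappa\alpha+\beta$.
\end{enumerate}
The point then takes one of three steps:
\begin{itemize}
\item[E:] if $z(t)\le p(t)$, it moves by $(1,0)$;
\item[S:] if $z_1(t)\le p_1(t)$ and $z_2(t)>p_2(t)$, it moves by $(0,-1)$;
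\item[W:] if $z_1(t)>p_1(t)$, it takes the next step of an escape in direction $(-1,1)/\sqrt2$.
\end{itemize}
We put $q(t+1)=p(t)-\lambda(1,1)$, and add $(1,0)$ to this after an E-step.

Each maximal block of consecutive W-steps uses a new escape, supplied by $\Esc(\lfloor w\rfloor)$ for a subfamily specified in Step 2. After $k$ steps of a block, the point has moved at least $k/2$ west and between $k/2$ and $k$ north. Steps 2 and 3 are valid as long as no block has exceeded $\lfloor w\rfloor$ steps, and Step 3 shows that this length is never reached.

We always have
\begin{equation}\label{eq:gap}
z(t)\ge p(t)-(1,1).
\end{equation}
Indeed, $z_1-p_1$ can decrease only in a W-step, which starts from a positive value and lowers it by at most $1$. The same holds for $z_2-p_2$ in an S-step. An E-step does not lower $z_2-p_2$, and within a W-block this difference never falls below its value at the start of the block.

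\medskip\noindent\textbf{Step 2: The escapes are available.}
For a block that starts at time $0$, use the obstacles of $J$ in $\B(0,2w)$. They are $\sigma$-sparse by (P2). For a block that starts at time $u+1$, use
\begin{equation}\label{eq:list}
J_u=\{i\in J:\ i\text{ is active after the update at time }u,\ \ y_{i,2}(u)\ge p_2(u)-a_i\}.
\end{equation}
Suppose the members of $J_u$ in $\B(z(u+1),\rho)$ at time $u+1$ have weight $M>0$ and largest guard radius $a$. By \eqref{eq:gap}, the point $p(u)-(\rho+3+a,\,2a)$ covers all of them at time $u$. Since $3\le a\le M/(2+2\eta)$, fact (b) yields
\[
M\le\kappa\rho+2(1+\kappa)a\le\kappa\rho+\frac{1+\kappa}{1+\eta}M .
\]
Hence $M\le2\kappa\rho/\eta=\sigma\rho$, so $J_u$ is $\sigma$-sparse at time $u+1$.

\medskip\noindent\textbf{Step 3: Progress and confinement.}
Call $i\in J$ a \emph{rear} obstacle if $\hat y_{i,1}(0)<0$. Rear obstacles start in $\B(0,2w)$, so their weight is at most $2\tau w$. Comparing $(\alpha_0,\beta_0)$ with $(0,\beta_0)$ in \eqref{eq:obj} gives $\kappa\alpha_0\le2\tau w$.

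Let $A$ and $B$ be the sums of $\alpha_j$ and $\beta_j$ over $1\le j\le t$. An obstacle deactivated at one of these times is either a rear obstacle, or was covered by $p(0)-(0,B+2\lambda t)$ at time $0$. By (a) and (b),
\[
\kappa A+B\le2\tau w+B+2\lambda t,\qquad\text{so}\qquad \alpha_0+A\le6\tau w/\kappa .
\]
Let $n_E,n_S,n_W$ count the steps of each type taken before time $t$. Then $z_1(t)-p_1(t)\le\alpha_0+A+\lambda t-n_W/2$, and \eqref{eq:gap} gives
\[
n_W\le2(\alpha_0+A+\lambda t+1)\le16\tau w/\kappa\le\eta w<\lfloor w\rfloor .
\]
Each obstacle is deactivated at most once, so (a) and (P3) give $\beta_0+B\le w$. Therefore
\[
-(1+\eta)w\le-w-\lambda t-1\le z_2(t)\le n_W-n_S .
\]
It follows that $n_S+n_W\le2w$, that $\|z(t)-(t,0)\|\le4w$, and that
\[
z(t)\in[-\eta w,t]\times[-(1+\eta)w,\eta w].
\]
Thus $z(t)$ is at distance at least $2\eta w$ from the complement of $\Pi$. By (P1), it is safe from every obstacle outside $J$.

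\medskip\noindent\textbf{Step 4: Safety from $J$.}
Fix $t$ and $i\in J$, and write $y,\hat y,a$ for $y_i,\hat y_i,a_i$. Let $u\le t$ be the last time at which $z_1(u)\le p_1(u)$. If there is no such time, the point is still in its first escape and $t\le\eta w$. Then $i$ either belongs to the family of that escape or started more than $2w$ away, and the point is safe in both cases. Otherwise, the steps at times $u+1,\dots,t-1$ belong to one W-block, and there are three cases.

\smallskip\emph{Case 1: $p(u)$ covers $i$ at time $u$.} Then $y_1(u)-z_1(u)\ge a$. This difference drops by at most $2$ in the next step. In $k$ further steps it gains at least $(1/2-\lambda)k$. So $y_1(t)-z_1(t)\ge a-2\ge(1-\eta)a$.

\smallskip\emph{Case 2: $i$ is active after the update at time $u$.} Suppose that $t=u$ and $\|z(u)-y(u)\|<a$. By \eqref{eq:gap}, the point $p(u)-(2a+1)(1,1)$ covers $i$. Then (b) gives $2(1+\eta)a\le(1+\kappa)(2a+1)$, which is false. If $t>u$ and $i\in J_u$, the escape provides safety. If $t>u$ and $i\notin J_u$, then $z_2(u)-y_2(u)\ge a-1$ by \eqref{eq:gap} and \eqref{eq:list}. Since the escape moves north, $z_2(t)-y_2(t)\ge a-3\ge(1-\eta)a$.

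\smallskip\emph{Case 3: $i$ is inactive but is not covered at time $u$.} Let $s<u$ be the last time before $u$ at which the corner covered $i$. Put $T=t-s$ and $\nu=\lambda/\kappa\le\eta/1000$. We may assume that $\|z(t)-y(t)\|<a$.

Covering is preserved by S-steps and W-steps, so the step at time $s$ was an E-step. The inequality $\hat y_2\ge p_2$ is preserved by every step. Hence $p_1(j)>\hat y_1(j)$ for $s<j\le u$. Taking $j=s+1$ and using \eqref{eq:gap}, we obtain
\begin{equation}\label{eq:exit}
z(s)\le p(s)\le\hat y(s),\qquad \hat y_1(s)\le z_1(s)+2 .
\end{equation}
Also, $p_1(j)\ge p_1(s)-\lambda T$ for $s\le j\le u$, and $p_1$ is nonincreasing from time $u+1$ to time $t$. Consequently
\begin{equation}\label{eq:D}
D:=\max_{s\le j\le t}\big(p_1(s)-p_1(j)\big)\le\max\{\lambda T,\ p_1(s)-p_1(t)\}.
\end{equation}

Now let $A$ and $B$ be the sums of $\alpha_j$ and $\beta_j$ over $s<j\le t$. Every obstacle deactivated at these times was covered by $p(s)-(D+\lambda T,\,B+2\lambda T)$ at time $s$. By (a) and (b),
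\[
\kappa A+B\le\kappa(D+\lambda T)+B+2\lambda T,\qquad\text{so}\qquad A\le D+3\nu T .
\]
Let $n_E,n_S,n_W$ now count the steps between times $s$ and $t$. Let $P\ge n_W/2$ be the net westward displacement in these W-steps. Comparing the motions of $z_1$ and $p_1$ gives
\[
P=A+\lambda T+\big(z_1(s)-p_1(s)\big)+\big(p_1(t)-z_1(t)\big)\le4\nu T+D+p_1(t)-z_1(t).
\]
We have $p_1(t)-z_1(t)\le1$ and $z_1(t)>\hat y_1(t)\ge p_1(s)-\lambda T$. With \eqref{eq:D}, these give $P\le1+5\nu T$, and so $n_W\le2+10\nu T$. Since $z_1(t)<\hat y_1(t)+2a$, \eqref{eq:exit} gives
\[
n_E=P+z_1(t)-z_1(s)\le2a+3+6\nu T .
\]
Adding the three counts, $T\le2a+5+n_S+16\nu T$, and hence $T\le6a+2n_S$. Finally, by \eqref{eq:exit},
\[
y_2(t)-z_2(t)\ge a-\lambda T+n_S-n_W\ge a-2+n_S-11\nu(6a+2n_S)\ge(1-\eta)a .
\]

\medskip\noindent\textbf{Step 5: A sparse stopping time.}
Let $J'$ be the set of all obstacles that start in $\B(g,2Hw)$. For $\ell\le t\le t_{\max}$, only members of $J'$ can lie in $\B(z(t),6w)$. By (P4), the sparsity inequality therefore holds for $w\le\rho\le6w$. It suffices to obtain it for $1\le\rho\le w$, because a disc of weight at most $\tau$ contains no obstacle.

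For $i\in J'$, let $t_i$ be the first time in the run at which $z_1\ge y_{i,1}$, if there is one. Put mass $m_i/\tau$ at each $t_i$, and mass $1$ at the time of each S-step and W-step. The total mass is at most $3w$. Call an integer $t$ \emph{bad} if, for some integer $k\ge1$, the interval $[t-k,t+k]$ has mass greater than $k/10$. Choose disjoint intervals of this kind greedily, longest first. Their concentric triples contain every bad integer, and their half-lengths sum to at most $30w$. So there are at most $210w$ bad integers, and some integer $t\in[\ell+10w,\ell+300w]$ is not bad.

For this $t$ and every $j\ge1$, the coordinate $z_1$ gains at least $0.8j$ over each of $[t-j,t]$ and $[t,t+j]$, whenever the interval lies within the run. Let $1\le\rho\le w$, put $k=\lceil2\rho\rceil\le3\rho$, and suppose $y_i(t)\in\B(z(t),\rho)$. Then $z_1<y_{i,1}$ at all times up to $t-k$, and $z_1>y_{i,1}$ at time $t+k\le t_{\max}$. Thus $|t_i-t|\le k$, and
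\[
\mu_t(\B(z(t),\rho))\le\tau k/10\le\tau\rho .
\]
We can therefore stop at the first time $t_f\ge\ell+10w$ at which the family is $\tau$-sparse up to $6w$. This rule is causal.
\end{proof}

\begin{lemma}[Escape]\label{lem:escape}
$\Esc(T)$ holds for every $T$.
\end{lemma}

\begin{proof}
By sparsity, obstacle $i$ starts at distance at least $2a_i/\sigma$ from $z(0)$. Move straight in direction $e$ for $t_0=\lfloor1/(\sigma\tau)\rfloor$ steps. Since $t_0\le a_i/\sigma$, this is safe, and at time $t_0$ no obstacle is within $t_0/2$ of the point. This proves $\Esc(T)$ for $T\le t_0$.

Let $T>t_0$, and assume the statement for all smaller integers. After the straight segment we concatenate passages until time $T$ is reached. A passage that starts at time $t\in[t_0,T)$ uses the width
\[
w=5\sigma t/\eta=10^{-15}\eta^2t .
\]
Then $1/\tau\le w<T$, so $\Esc(\lfloor w\rfloor)$ is available. We maintain (P2) at the start of every passage; it holds at time $t_0$.

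We apply Lemma~\ref{lem:passage} to the obstacles that lie in $\B(z(t),3t)$ at time $t$. They started within $5t$ of $z(0)$, so their weight is at most $5\sigma t=\eta w$. This gives (P3) and $a_i\le\eta w$. The average of their weight in $\B(g,2Hw)$, over $g\in\B(z(t)+te,t/200)$, is at most
\[
\eta w\,(400Hw/t)^2=2.56\cdot10^{-4}\,\eta\kappa w\le\tau w .
\]
So some such $g$ satisfies (P4). We direct the first axis towards it and set $\ell=\|g-z(t)\|$. Then $\lambda(\ell+Hw)\le2\sigma\tau t\le\tau w$, which completes (P1).

The passage lasts between $0.99t$ and $1.01t$. An omitted obstacle, at distance $\rho>3t$ at time $t$, started within $2\rho$ of $z(0)$ and so has $a_i\le\sigma\rho$. It stays at distance at least $\rho/2$, and affects neither safety nor the final sparsity. The next width is at most $2.01w$, so (P2) is maintained.

The direction of the passage differs from $e$ by at most $1/100$. After $k$ of its steps,
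\[
\|z(t+k)-z(t)-ke\|\le4w+k/100\le t/50 .
\]
The starting times grow by a factor of at least $1.99$. Hence the errors of this passage and all earlier ones sum to less than $t/10$, which proves $\Esc(T)$.
\end{proof}

\subsection{A Roadmap of Passable Strips}
We now multiply lengths, weights and times by a step size $\Delta>0$. The point has speed at most $1$, the obstacles have speed at most $\lambda$, and $a_i\ge\Delta/\tau$. By Lemma~\ref{lem:escape}, a passage of width $w\ge\Delta/\tau$ exists whenever (P1)--(P4) hold.

Let $0<w\le\eta/(6H)$, and put $w'=\eta w/H$ and $b=(1/2+5\eta)w$. Write $\Sigma(x,x')$ for the closed $b$-neighbourhood of the segment from $x$ to $x'$.

\begin{definition}[Roadmap]
Let $\mu$ be a finite measure on $\R^2$. A \emph{node} is a point $x\in\B(0,1-\eta)$ with $\mu(\B(x,3Hw))\le\tau w'$. Two nodes $x,x'$, possibly equal, are \emph{adjacent} if $\mu(\Sigma(x,x'))\le(1-\eta)w$. The connected components of this graph are called \emph{classes}.
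\end{definition}

Nodes within distance $w$ of each other are adjacent. Hence there are finitely many classes, and they are Borel sets. Alternate nodes of a shortest path are pairwise more than $w$ apart, so such a path has at most $8/w^2$ nodes.

We say that $z$ is \emph{docked} at $x$ if $\|z-x\|\le(H+1)w$ and the obstacles are currently $\tau$-sparse up to $2w'$.

\begin{lemma}\label{lem:edge}
Assume $a_i\le\eta w'$ for all $i$, and $\lambda\le\tau w'/3$. Let $x,x'$ be adjacent in the roadmap of a snapshot $\mu_s$. Suppose that $z$ is docked at $x$ at a time $t\ge s$ with $\lambda(t+3-s)\le\eta w$. Then it can dock at $x'$ after a time between $10w$ and $3$, while remaining safe and inside $\B(0,1-\eta/2)$.
\end{lemma}

\begin{proof}
Write $x'-x=\ell e$ with $\ell\ge0$ and $\|e\|=1$, and use the axes $e,e^\perp$. Until time $t+3$, the current weight of a set is at most the $\mu_s$-weight of its $\eta w$-neighbourhood.

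First make a passage of width $w'$ with target $x+(w/2)e^\perp$. Docking gives (P2). The $\eta w$-neighbourhoods of the sets in (P3) and (P4) lie in $\B(x,3Hw)$, so these conditions hold as well. The passage ends at a point $z'$ within $Hw'=\eta w$ of its target. There the family is $\tau$-sparse up to $w'$. It is then $\tau$-sparse up to $2w$, because $\B(z',2w)$ has weight at most $\tau w'$.

Next make a passage of width $w$ from $z'$ to $z'+\ell e$. The $\eta w$-neighbourhood of its rectangle lies in
\[
\Sigma(x,x')\cup\B(x,3Hw)\cup\B(x',3Hw).
\]
So the rectangle has weight at most $(1-\eta)w+2\tau w'\le w$, which is (P3). Condition (P4) holds because $x'$ is a node. This passage ends docked at $x'$.

Condition (P1) holds for both passages by hypothesis. Together they last at most $2+3Hw\le3$, and they stay within $3Hw\le\eta/2$ of the segment from $x$ to $x'$.
\end{proof}

The next lemma singles out one class. Put $\mathcal A=\{x:1-4\eta\le\|x\|\le1-3\eta\}$.

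\begin{lemma}[Majority class]\label{lem:giant}
For every integer $n\ge1$ there is a width $w=w(\eta,n)\in(0,\eta/(6H)]$ with the following property. Let $\mu(\R^2)\le11$. Suppose there are at most $n$ discs $D_k$, with radii summing to $\rho_0$, such that
\begin{equation}\label{eq:budget}
\rho_0+\tfrac12M\le1-25\eta,\qquad\text{where } M:=\mu\Big(\R^2\setminus\bigcup_kD_k\Big).
\end{equation}
Then one class occupies more than half of the area of $\mathcal A$.
\end{lemma}

\begin{proof}
We choose $h\in(0,\eta/(2n))$ small in terms of $\eta$ and $n$, and then $w$ small in terms of $\eta$ and $h$. Constants in $O(\cdot)$ may depend on $\eta$ and $h$, but not on $\mu$. Fix a smooth $\varphi\ge0$ with support in $\B(0,h)$ and integral $1$. For the classes $G_j$, put
\[
u_j=\varphi*\mathbf 1_{G_j},\qquad u=\max_ju_j,\qquad \Omega=\B(0,1-2\eta).
\]
Note that $\sum_ju_j\le1$.

\medskip\noindent\textbf{Step 1: Two estimates for $u$.}
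Let $Z$ be the set of points of $\B(0,1-\eta)$ that are not nodes. By Fubini's theorem,
\[
|Z|\le11\pi(3Hw)^2/(\tau w')=O(w).
\]
For a vector $\zeta$, let $X_\zeta$ be the set of $x$ such that $x$ and $x+\zeta$ lie in $\B(0,1-\eta)$ but are not adjacent nodes. Then
\begin{equation}\label{eq:markov}
\mathbf 1_{X_\zeta}(x)\le\mathbf 1_Z(x)+\mathbf 1_Z(x+\zeta)+\frac{\mu(\Sigma(x,x+\zeta))}{(1-\eta)w}.
\end{equation}
For fixed $y$, the set of $x$ with $y\in\Sigma(x,x+\zeta)$ has area $2b\|\zeta\|+\pi b^2$ and lies within $\|\zeta\|+b$ of $y$. Moreover, $2b/((1-\eta)w)\le1+12\eta$. Integrating \eqref{eq:markov} gives $|X_\zeta|\le22\|\zeta\|+O(w)$.

The quantity $1-\sum_ju_j(x)^2$ is the probability that two independent points with density $\varphi(x-\cdot)$ do not lie in a common class. Hence, for small $w$,
\begin{equation}\label{eq:L1}
\int_\Omega(1-u)\le\int_\Omega\Big(1-\sum_ju_j^2\Big)\le\sup_{\|\zeta\|\le2h}|X_\zeta|\le50h .
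\end{equation}
Now take $\|\zeta\|=\sqrt w$ and $x\in\Omega$. Integrating \eqref{eq:markov} against $\varphi(x-\cdot)$ gives
\[
|u_j(x+\zeta)-u_j(x)|\le(\varphi*\mathbf 1_{X_\zeta})(x)\le(1+12\eta)\sqrt w\,(\varphi*\mu)(x)+O(w).
\]
The second derivatives of $u_j$ are $O(1)$, and the direction of $\zeta$ is arbitrary. We therefore get a bound on each $\|\nabla u_j\|$, and hence
\begin{equation}\label{eq:grad}
\|\nabla u\|\le(1+12\eta)\,\varphi*\mu+O(\sqrt w)\qquad\text{almost everywhere on }\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2: Covering the interfaces by discs.}
Choose an $(n/\eta)$-Lipschitz function $\chi:\R^2\to[0,1]$ that vanishes outside $\Omega$ and within $\eta/n$ of each $D_k$. We require $\chi=1$ at all points of $\B(0,1-3\eta)$ at distance at least $2\eta/n$ from every $D_k$. Put
\[
f=\chi\min\{1,2(1-u)\},\qquad F=\{\chi=1,\ u\le1/2\}.
\]
Then $F$ is compact and $f=1$ on $F$. Where $\chi>0$, only mass outside the $D_k$ contributes to $\varphi*\mu$. By \eqref{eq:L1} and \eqref{eq:grad},
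\[
\int\|\nabla f\|\le2(1+12\eta)M+O(\sqrt w)+100nh/\eta\le2(1+12\eta)M+\eta .
\]
Mollify $f$ so slightly that it still exceeds $1/(1+\eta)$ on $F$. This does not increase $\int\|\nabla f\|$. By the coarea formula and Sard's theorem, some regular value in $(0,1/(1+\eta))$ has a level set of length at most $(1+\eta)\int\|\nabla f\|$. This level set is a finite union of closed curves, and every point of $F$ is enclosed by one of them.

A closed curve of length $L$ lies in a disc of radius $L/4$, centred at the midpoint of two points that bisect its length. Hence $F$ and the $2\eta/n$-neighbourhoods of the $D_k$ are covered by finitely many closed discs whose radii sum to at most
\[
\rho_0+2\eta+\tfrac14(1+\eta)\big(2(1+12\eta)M+\eta\big)\le\rho_0+\tfrac12M+17\eta\le1-8\eta .
\]
Two intersecting discs lie in one disc whose radius is at most the sum of theirs. By repeated merging, we make the covering discs disjoint.

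\medskip\noindent\textbf{Step 3: One class dominates the rest.}
Let $Y$ be the interior of $\B(0,1-3\eta)$ with the covering discs removed. The set $Y$ is connected. To see this, join two of its points by a segment, and enlarge the discs slightly so that they stay disjoint and miss both points. A circle meets an open disc in a connected set, so each chord cut out by an enlarged disc can be replaced by an arc in $Y$.

On $Y$ we have $u>1/2$, and the open sets $\{u_j>1/2\}$ are disjoint. Hence $u=u_j$ on $Y$ for a single index $j$.

A disc of radius $r$ meets a circle of radius $s>r$ in an arc of angle at most $2\arcsin(r/s)\le\pi r/s$. On each circle about $0$ in $\mathcal A$, the covering discs therefore occupy an angle of at most
\[
\pi(1-8\eta)/(1-4\eta)\le\pi(1-4\eta).
\]
So $|Y\cap\mathcal A|\ge(1/2+2\eta)|\mathcal A|$. The $h$-neighbourhood of $\mathcal A$ has area at most $|\mathcal A|+4\pi h$. With \eqref{eq:L1}, this gives
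\[
|G_j\cap\mathcal A|\ge\int_{\mathcal A}u_j-4\pi h\ge(1/2+2\eta)|\mathcal A|-(50+4\pi)h>|\mathcal A|/2
\]
for small $h$.
\end{proof}

\subsection{Construction of the Tube}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\varepsilon/100$. Work in the frame that translates with $\cen_0$, and scale lengths so that $R=1$. Scale time so that the speed $(\Lc+\LU)/\lambda$ becomes $1$, where $\lambda=\lambda(\varepsilon)$ is fixed below. The obstacles then have speed at most $\lambda$. The centre of the online tube will be the point $z$, interpolated linearly between steps. This gives $K=1+1/\lambda$.

\medskip\noindent\textbf{Step 1: Reduction to small obstacles.}
Define, in terms of $\eta$ alone,
\[
s_0=1,\qquad w_k=w(\eta,\lceil1/s_k\rceil),\qquad s_{k+1}=\min\{s_k/2,\ \eta^2w_k/(2H)\}.
\]
Let $k_*=\lceil1/\eta\rceil$. Choose $\lambda\le\sigma\tau$ such that
\begin{equation}\label{eq:lambda}
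\lambda\le\tau\eta w_k/(3H)\quad\text{and}\quad 48\lambda\le\eta w_k^3\qquad\text{for all }0\le k<k_* .
\end{equation}
For some $k<k_*$, the radii in $(s_{k+1},s_k]$ sum to at most $\eta$. Fix this $k$, and put $w=w_k$ and $s=s_{k+1}$.

Replace each obstacle with $r_i>s$ by $\lceil\pi r_i/s\rceil$ discs of radius $s$. Their centres are equally spaced on its boundary and translate with it. They cover that boundary, and their radii sum to at most $5r_i$. Keep the other obstacles unchanged.

Give each disc of the new family, of radius $r'\le s$, the guard radius $a=(1+4\eta)r'\le\eta w'$. Its weight is at most $2(1+6\eta)r'$, so the total weight is at most $11$. Every $r'$ is at least $s\,r_{\min}$, so the step size $\Delta=\tau s\,r_{\min}$ is admissible.

In Lemma~\ref{lem:giant}, take as exceptional discs the original obstacles of radius greater than $s_k$. There are at most $\lceil1/s_k\rceil$ of them. At every time,
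\[
\rho_0+\tfrac12M\le(1+6\eta)(1-\varepsilon+5\eta)\le1-25\eta .
\]
So the roadmap of every snapshot $\mu_t$ has a class $G(t)$ that occupies more than half of $\mathcal A$. Any two of these classes have a common point.

\medskip\noindent\textbf{Step 2: Remaining in the majority class.}
At time $0$, no obstacle centre lies in $\B(0,1)$. Hence $G(0)=\B(0,1-\eta)$, and $z$ is docked at its own initial position, which is a node of $G(0)$. Put $t_{-1}=t_0=0$.

Suppose that at time $t_j$ the point is docked at a node of $G(t_{j-1})$, and that $t_j-t_{j-1}\le24/w^2$. Take a new snapshot, and select a point of $G(t_{j-1})\cap G(t_j)$. Travel to it along a shortest path in the \emph{old} roadmap, that of $\mu_{t_{j-1}}$. If the selected point is the current node, traverse the edge from that node to itself.

There are at most $8/w^2$ edges, and each takes time at most $3$. The old snapshot is thus used only until its age is $48/w^2$. By \eqref{eq:lambda}, Lemma~\ref{lem:edge} applies to every edge. At a time $t_{j+1}$ with $10w\le t_{j+1}-t_j\le24/w^2$, the point is docked at a node of $G(t_j)$. By induction, this causal strategy is defined for all time. It is safe at every step and stays in $\B(0,1-\eta/2)$.

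\medskip\noindent\textbf{Step 3: The radius.}
At each step, the distance from $z$ to the centre of a disc of radius $r'$ is at least
\[
(1-\eta)(1+4\eta)r'\ge(1+2\eta)r' .
\]
Between steps it drops by at most $2\Delta\le\eta r'$. So $z$ always stays at distance at least $\eta s\,r_{\min}$ from the boundary of each original obstacle. It starts outside each obstacle and moves continuously, so it remains outside. Definition~\ref{def:online} therefore holds with $\gamma=\eta s_{k_*}/2$.
\end{proof}

\section{Controller Synthesis}

To follow the online tube we use the classical look-ahead point \cite{andrea}. Put $l=\varrho/2$ and
\[
\hat x=x+l\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad
Q(\theta)=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.
\]

\begin{theorem}\label{thm:control}
Let Assumption~\ref{as:main} hold, and let $\cen$ and $\varrho=\gamma r_{\min}$ be given by Theorem~\ref{thm:main}. Suppose that
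\[
V\ge K(\Lc+\LU)+\delta+l\delta_\theta .
\]
Then, for every initial heading, the law
\begin{equation}\label{eq:law}
\begin{bmatrix}v\\ l\omega\end{bmatrix}=V\,Q(\theta)^\top\frac{\cen(t)-\hat x}{\max\{l,\|\cen(t)-\hat x\|\}}
\end{equation}
keeps $x(t)\in\Gamma_0(t)\setminus\U_1(t)$ for all $t\ge0$, and so satisfies the T-RAS task. The inputs obey $|v|\le V$ and $|\omega|\le2V/(\gamma r_{\min})$.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:law} has norm at most $V$ and is Lipschitz in the state. This gives the input bounds and a unique global solution. Let $e=\hat x-\cen$. By \eqref{eq:sys},
\[
\dot e=-\frac{Ve}{\max\{l,\|e\|\}}+d+l\,d_\theta\begin{bmatrix}-\sin\theta\\ \cos\theta\end{bmatrix}-\dot\cen .
\]
At almost every time with $\|e\|>l$, we have
\[
\frac{d}{dt}\|e\|\le-V+\delta+l\delta_\theta+K(\Lc+\LU)\le0 .
\]
Since $\|e(0)\|=l$, it follows that $\|e\|\le l$ and $\|x-\cen\|\le2l=\varrho$ at all times. The claim follows from Definition~\ref{def:online} and the properties of $\Gamma_0$.
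\end{proof}

\begin{remark}
Since $l\le R$, one value of $V$ serves for all $N$ and all admissible radii. The bound on the turn rate does depend on $r_{\min}$.
\end{remark}

\section{Case Studies}\label{sec:cases}

Two analytical examples show which features of Theorem~\ref{thm:main} cannot be improved.

\subsection{A Wall across the Tube}
Take any radii with $\sum_ir_i\ge R$. Placed in a row, each touching the next, the discs cover a segment of length $2R$. Consider a tube of constant radius $R$ whose centre travels along the perpendicular bisector of this segment, from far on one side to far on the other. By the intermediate value theorem, every continuous trajectory in the tube meets the segment. If $\X$ is the region swept by the tube, the T-RAS task itself is infeasible. The same argument applies to a stationary tube across which the row translates at any positive speed.

Thus condition (iii) of Assumption~\ref{as:main} cannot be relaxed to $\sum_ir_i\le R$, even for known obstacle paths and unlimited robot speed.

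\subsection{One Large Circling Obstacle}
Let $\varepsilon\le1/10$, and let the tube be the stationary unit disc. One obstacle of radius $1-\varepsilon$ enters it, and its centre then circles the origin at distance $2\varepsilon$ with speed $\LU$. The obstacle covers $\B(0,1-3\varepsilon)$ and the whole radius of the tube through its own centre. A safe point must therefore have the same long-run angular velocity, $\LU/(2\varepsilon)$, at distance at least $1-3\varepsilon$ from the origin. Every valid constant in Theorem~\ref{thm:main} thus satisfies
\[
K(\varepsilon)\ge\frac{1-3\varepsilon}{2\varepsilon}\ge\frac1{3\varepsilon}.
\]

\medskip\noindent\textbf{Comparison:}
Consider an evader that starts at the centre of a fixed disc of radius $R$ and must remain in it forever. There are $N$ point pursuers, which start at distance at least $2R$ from the centre. Let $\rho_N$ be the supremum of the distances from all pursuers that the evader can guarantee. Apply Theorem~\ref{thm:main} with $r_i=(1-\varepsilon)R/N$, and the moving wall with $r_i=R/N$. If the evader is at least $K(\varepsilon)$ times faster than the pursuers, whose speed bound is positive, then
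\[
(1-\varepsilon)\frac RN\le\rho_N\le\frac RN\qquad\text{for every }N\ge1 .
\]
The strategy of \cite{abrahamsen} works for every speed ratio above $1$, but its guaranteed distance is exponentially small in $N$. Ours needs a large ratio, and is then optimal up to the factor $1-\varepsilon$.

\section{Conclusion and Future Work}

For disc obstacles that start outside a planar circular STT, a sufficiently fast robot can remain safely in the tube whenever the obstacle radii sum to less than the tube radius. The speed ratio needed depends only on the relative margin. Knowing the obstacle trajectories in advance does not raise this worst-case threshold. The constant $K(\varepsilon)$ produced by our proof is far too large for practical use, and its true growth is open; we have shown only that it is at least of order $1/\varepsilon$. Other natural directions are tubes with non-circular cross-sections, noisy position measurements, and the least turn rate that suffices.

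\end{document}
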